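# On the weights of the greedy average block Kaczmarz method: the sharp one-step gain and Chebyshev acceleration for small thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy average block Kaczmarz (GABK) method allows new weights at every iteration. This paper asks how much that freedom can achieve on a consistent system. Let $d$ be the number of equations minus the rank, and let $\zeta$ be the greedy threshold. We compare the relative decrease of the squared error that optimal weights guarantee in one step with that guaranteed by the best fixed weights on all rows. The largest possible ratio is $\zeta^{-1}\log(1+\zeta(d+1)^2)$, up to absolute constants. Weights planned in advance can do more. For every matrix, almost every initial vector and every tolerance, there are positive weights with which the unrelaxed method, run with a sufficiently small threshold, meets the Chebyshev bound of optimally row-scaled conjugate gradients and reaches the solution in $\operatorname{rank}(A)$ steps, both up to that tolerance. This is an existence result rather than a fast solver. An example shows that the number $\operatorname{rank}(A)$ cannot be reduced.

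**Keywords:** block Kaczmarz; greedy strategy; optimal weights; row scaling; Chebyshev acceleration

**Mathematics Subject Classification:** 65F10, 65F35

## 1. Introduction

We consider a consistent system of linear equations

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row. The equations are normalized so that the rows $a_i^T$ have unit length.

The Kaczmarz method [1] projects onto one equation of (1.1) at a time. Necoara in [2] averaged several projections and used an extrapolated stepsize. Niu and Zheng in [3] selected the rows with large residuals and applied the Moore-Penrose inverse of that block. Wen et al. in [4] combined these ideas in the GABK method

$$x_{k+1}=x_k+(2-\delta)\frac{\sum_{i\in\mathcal J_k}\omega_i^kr_i^2}{\|s\|^2}\,s,\qquad s=\sum_{i\in\mathcal J_k}\omega_i^kr_ia_i, \tag{1.2}$$

where $r=b-Ax_k$, $\mathcal J_k=\{i: r_i^2\ge\zeta\|r\|_\infty^2\}$ and $\zeta,\delta\in(0,1]$. Related methods appear in [5,6]. The weights $\omega_i^k$ may change with $k$. However, the bound in [4] involves them only through $\omega_{\min}/\omega_{\max}$, so it cannot show a benefit from unequal weights.

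Fixed weights are better understood. Choosing them optimally is a row scaling problem, treated by semidefinite programming in [7,8]; see also [9] for Cimmino's method. Optimizing the weights of a single step amounts to projecting onto an intersection of half-spaces, an idea found in the surrogate projection methods of Kiwiel [10].

In this paper, we ask how much better varying weights can be than the best fixed weights, and how many weighted steps are needed to replace a Moore-Penrose inverse. Put $d=m-\operatorname{rank}(A)$ and

$$\Phi(d,\zeta)=\frac{\log\big(1+\zeta(d+1)^2\big)}{\zeta},\qquad \Phi(d,0)=(d+1)^2. \tag{1.3}$$

Theorem 2.1 shows that the largest gain in the guaranteed one-step decrease is of exact order $\Phi(d,\zeta)$. Theorem 2.2 shows that weights alone, without momentum, can produce Chebyshev acceleration and termination in $\operatorname{rank}(A)$ steps, up to any tolerance. It requires $\delta=1$, an initial vector outside finitely many hyperplanes, and a threshold that is small in terms of the data and the tolerance.

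The closest earlier results concern scaling and semidefinite relaxation. For square $A$, McCarthy and Strang in [11] compared the optimally scaled condition number with the largest norm of $A^{-1}DA$ over diagonal unitary $D$. A theorem of Tselishchev [12] implies that the two agree up to an absolute factor. The case $d=0$ of Theorem 2.1 is essentially that result, and his proof also uses two independent random vectors. The rounding arguments of Nemirovski et al. [13] and Luo et al. [14] lose factors $\log m$ and $m^2$, respectively, and we use both mechanisms. Our new step repairs the rows on which the rounding fails. It replaces $m$ by $d$ and gives a bound that is sharp jointly in $d$ and $\zeta$. We know of no earlier version of Theorem 2.2.

Section 2 presents the two theorems. Section 3 gives examples that establish sharpness and explain the hypotheses, and Section 4 concludes.

## 2. The greedy average block Kaczmarz method with optimal weights

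Let $x_0\in\operatorname{range}(A^T)$ and $e_k=A^\dagger b-x_k$. All errors lie in $\operatorname{range}(A^T)$. Restricting to this space, we assume from now on that $\operatorname{rank}(A)=n$. We also allow $\zeta=0$, which selects all rows.

For $e\ne0$ and $r=Ae$, the directions available in (1.2) generate the cone

$$\mathcal S_\zeta(e)=\Big\{\sum_{i:\ r_i^2\ge\zeta\|r\|_\infty^2}\omega_ir_ia_i:\ \omega_i\ge0\Big\}.$$

The normalization of the weights does not affect the step, and a step along $s$ gives

$$\|e_{k+1}\|^2=\big(1-\delta(2-\delta)\cos^2\angle(e_k,s)\big)\|e_k\|^2. \tag{2.1}$$

Define

$$\mu_\zeta(e)=\max_{0\neq s\in\mathcal S_\zeta(e)}\cos^2\angle(e,s),\qquad \gamma_\zeta=\inf_{e\ne0}\mu_\zeta(e).$$

Then $1-\delta(2-\delta)\gamma_\zeta$ is the best one-step factor that any rule for the weights can guarantee for all errors. Restricting to positive weights only turns the maximum into a supremum.

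Fixed weights $w\ge0$ on all rows give $s=H_we$, where $H_w=A^T\operatorname{diag}(w)A$. Let $\kappa_*$ be the smallest spectral condition number of $H_w$. By the Kantorovich inequality [15], which is attained, the best fixed weights guarantee exactly

$$\gamma_*=\max_w\min_{e\ne0}\cos^2\angle(e,H_we)=\frac{4\kappa_*}{(1+\kappa_*)^2}\in\Big[\frac1{\kappa_*},\frac4{\kappa_*}\Big].$$

Clearly $\gamma_0\ge\gamma_*$.

### 2.1. Weights chosen for one step

Two standard facts are needed. The second is the device used for $\ell_1$ regression in [16].

**Lemma 2.1.** *There exist $w\ge0$ and positive semidefinite $X,Y$ such that, with $\sigma_i=(a_i^TYa_i)^{1/2}$,*

$$\operatorname{tr}X=\kappa_*,\quad \operatorname{tr}Y=1,\quad a_i^TXa_i\le\sigma_i^2,\quad H_wX=X,\quad \sum_iw_i\sigma_i^2=\kappa_*.$$

*Proof.* The number $\kappa_*$ is the minimum of $\kappa$ subject to $I\preceq H_w\preceq\kappa I$ and $w\ge0$. This program is strictly feasible and has compact sublevel sets, so it and its dual attain the same value. The dual maximizes $\operatorname{tr}X$ subject to $X,Y\succeq0$, $\operatorname{tr}Y=1$ and $a_i^TXa_i\le a_i^TYa_i$. Complementary slackness gives $(H_w-I)X=0$ and $\operatorname{tr}((\kappa_*I-H_w)Y)=0$. □

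**Lemma 2.2.** *If $Z\subset\mathbb R^N$ is a subspace of dimension at most $d$, there are $\ell_i\ge0$ with $\sum_i\ell_i\le d$ and $|z_i|\le\ell_i\|z\|_1$ for all $z\in Z$ and all $i$.*

*Proof.* By Auerbach's lemma, $Z$ has a basis $z^j$ with $\|z^j\|_1=1$ in which every coefficient of $z$ has modulus at most $\|z\|_1$. Take $\ell_i=\sum_j|z_i^j|$. □

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $d\ge0$ and all $\zeta\in[0,1]$.*

*(i) Every $A$ with $m-\operatorname{rank}(A)=d$ satisfies $\gamma_\zeta\le C\,\Phi(d,\zeta)\,\gamma_*$.*

*(ii) Some $A$ with $m-\operatorname{rank}(A)=d$ satisfies $\gamma_\zeta\ge c\,\Phi(d,\zeta)\,\gamma_*$.*

*Proof.* Part (ii) is proved in Example 1. For (i), we construct a long error vector whose selected residuals are close to those of a short vector. Write $D=d+1$ and $\Phi=\Phi(d,\zeta)$.

*Step 1: two random vectors.* Take $w,X,Y$ from Lemma 2.1, and let $p\sim N(0,X)$ and $q\sim N(0,Y)$ be independent. The set $\mathcal I=\{i:\sigma_i>0\}$ is nonempty because the rows span $\mathbb R^n$. Almost surely $H_wp=p$, and $a_i^Tp=a_i^Tq=0$ for $i\notin\mathcal I$. For $i\in\mathcal I$ put

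$$h_i=\frac{a_i^Tp}{\sigma_i},\quad g_i=\frac{a_i^Tq}{\sigma_i},\quad t_i=1+|h_i|,\quad \beta_i=\max\{|g_i|,\sqrt\zeta\},\quad \nu_i=\frac{w_i\sigma_i^2}{\kappa_*}.$$

Each $g_i$ is standard normal, each $h_i$ is centered normal with variance at most one, and $\sum_i\nu_i=1$. Let $\ell_i$ be given by Lemma 2.2 for

$$Z=\{(\sigma_iy_i)_{i\in\mathcal I}:A^Ty=0\}.$$

With $g$ standard normal, set

$$C_0=\mathbb E\big[(1+|g|)^3e^{(1+|g|)^2/4}\big]\in[1,\infty),\qquad \Lambda=800\,C_0\sqrt\Phi,$$

and define the exceptional rows $\mathcal T=\{i\in\mathcal I:t_i>\Lambda\beta_i\}$. Since $\mathbb P(|g|<x)\le x$,

$$\mathbb P(i\in\mathcal T\mid p)\le\frac{t_i}{\Lambda}\mathbf 1_{\{t_i>\Lambda\sqrt\zeta\}}\le\frac{t_i}{\Lambda}e^{(t_i^2-\zeta\Lambda^2)/4}.$$

We have $e^{-\zeta\Lambda^2/4}\le(1+\zeta D^2)^{-1}$. Also $\Phi\ge D^2/(1+\zeta D^2)$, because $\log(1+x)\ge x/(1+x)$. Therefore

$$\mathbb E\sum_{i\in\mathcal T}(\nu_i+\ell_i)t_i^2\le\frac{DC_0}{\Lambda}e^{-\zeta\Lambda^2/4}\le\frac1{800}.$$

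We claim that some realization satisfies

$$\|p\|^2\ge\frac{\kappa_*}2,\qquad M:=\|Aq\|_\infty\ge\frac12\max_i\sigma_i,\qquad \|q\|\le10,\qquad \sum_{i\in\mathcal T}(\nu_i+\ell_i)t_i^2\le\frac18. \tag{2.2}$$

The first event has probability at least $1/12$, by the Paley-Zygmund inequality and $\mathbb E\|p\|^4\le3\kappa_*^2$. The second is independent of the first and has probability at least $1/2$. Each of the other two fails with probability at most $1/100$, by Markov's inequality. Since $1/24>2/100$, the claim follows. Fix such $p$ and $q$.

*Step 2: repairing the exceptional rows.* Let $v$ maximize $p^Tv$ subject to

$$|a_i^Tv|\le\sigma_i\beta_i\quad(i\in\mathcal I),\qquad a_i^Tv=0\quad(i\notin\mathcal I). \tag{2.3}$$

By linear programming duality, there is $y$ with $A^Ty=p$ and $p^Tv=\sum_{i\in\mathcal I}\beta_i|\xi_i|$, where $\xi_i=\sigma_iy_i$.

The vector $y^0=\operatorname{diag}(w)Ap$ also solves $A^Ty^0=p$. Put $\xi_i^0=\sigma_iy_i^0=\kappa_*\nu_ih_i$. Then $z=\xi-\xi^0\in Z$, and

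$$\|p\|^2=\sum_i\xi_ih_i=\kappa_*\sum_i\nu_ih_i^2.$$

The Cauchy-Schwarz inequality and (2.2) give $\|\xi^0\|_1\le\sqrt{\kappa_*}\|p\|\le\sqrt2\|p\|^2$. We use $t_i\le\Lambda\beta_i$ outside $\mathcal T$, and $|\xi_i|\le\kappa_*\nu_it_i+\ell_i\|z\|_1$ on $\mathcal T$, to obtain

$$\begin{aligned}
\|\xi\|_1+\|p\|^2\le\sum_i|\xi_i|t_i
&\le\Lambda\,p^Tv+\tfrac18(\kappa_*+\|z\|_1)\\
&\le\Lambda\,p^Tv+\tfrac18\|\xi\|_1+\tfrac{2+\sqrt2}8\|p\|^2.
\end{aligned}$$

Hence $\Lambda\,p^Tv\ge\|p\|^2/2$, and so

$$\|v\|^2\ge\frac{\kappa_*}{8\Lambda^2}. \tag{2.4}$$

*Step 3: a slow error vector.* Replace $v$ by $-v$ if necessary so that $v^Tq\ge0$. This preserves (2.3) and (2.4). Let $e=q+v/8$ and $r=Ae$. Then $\|e\|\ge\|v\|/8$, and

$$|r_i-a_i^Tq|\le\max\{|a_i^Tq|/8,\ \sqrt\zeta M/4\}\quad\text{for all }i. \tag{2.5}$$

In particular $\|r\|_\infty\ge3M/4$, so each selected row satisfies $\sqrt\zeta M/4\le|r_i|/3$. If the first term in (2.5) is the larger one, then $|r_i-a_i^Tq|\le|r_i|/7$. In both cases a selected row satisfies $r_i\,a_i^Tq\ge\frac23r_i^2$.

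Consequently every $s\in\mathcal S_\zeta(e)$ obeys $0\le s^Te\le\frac32s^Tq\le15\|s\|$. By (2.4),

$$\gamma_\zeta\le\mu_\zeta(e)\le\frac{225}{\|e\|^2}\le\frac{115200\,\Lambda^2}{\kappa_*}\le C\,\Phi\,\gamma_*.\qquad\square$$

The next consequence applies to a fixed threshold, such as the value $\zeta=0.2$ used in [4].

**Corollary 2.1.** *For every $A$ and $\zeta\in(0,1]$, there is $e_0\neq0$ such that all weights and all $\delta\in(0,1]$ give*

$$\|e_1\|^2\ge\Big(1-\frac{8C\log(d+2)}{\zeta\,\kappa_*}\Big)\|e_0\|^2.$$

*Proof.* Take the vector from Step 3. Use (2.1), $\gamma_*\le4/\kappa_*$ and $\Phi\le2\log(d+2)/\zeta$. □

### 2.2. Weights planned over several steps

Theorem 2.1 limits a single step, but a slow step can prepare a fast one. Algorithm 1 constructs a reference sequence $z_k$, which GABK will be made to follow closely. It is of active-set type. The representation in line 4 exists by Carathéodory's theorem for cones.

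---

**Algorithm 1:** The reference sequence.

1. Set $z_0=e_0$, $\mathcal B_0=\emptyset$ and $k=0$. Repeat lines 2–5 while $z_k\ne0$.
2. Put $r_k=Az_k$. Let $P_k$ be the orthogonal projector onto $V_k=\{a_i:i\in\mathcal B_k\}^\perp$.
3. Let $s_k$ be the projection of $z_k$ onto the cone generated by $r_{k,i}P_ka_i$, $1\le i\le m$.
4. Write $s_k=\sum_{i\in\mathcal N_k}u_{k,i}P_ka_i$, where $u_{k,i}r_{k,i}>0$ and the vectors $P_ka_i$, $i\in\mathcal N_k$, are independent.
5. Set $z_{k+1}=z_k-s_k$ and $\mathcal B_{k+1}=\mathcal B_k\cup\mathcal N_k$, and increase $k$.

---

Let $\mathcal E$ be the union of the hyperplanes $(Pa_i)^\perp$, where $P$ projects onto the orthogonal complement of a possibly empty set of rows and $Pa_i\ne0$. There are finitely many such hyperplanes. Let $T_k$ denote the Chebyshev polynomial of degree $k$.

**Lemma 2.3.** *Let $e_0\notin\mathcal E$, and let $\rho\in(0,1)$ satisfy $\rho^2\ge1-\gamma_0$. Algorithm 1 stops with $z_L=0$ for some $L\le n$, and the following hold.*

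*(a) The rows in $\mathcal B_k$ are independent, $z_k=P_ke_0$, and $s_k\in V_k\cap V_{k+1}^\perp$.*

*(b) Each residual $r_{k,i}$ starts nonzero and alternates in sign until it vanishes. It then stays zero.*

*(c) $\|z_k\|\le\|e_0\|/T_k(1/\rho)$ for $0\le k\le L$.*

*Proof.* Suppose that $z_k=P_ke_0\ne0$. Then $z_{k+1}\in V_k$, and the optimality conditions for projection onto a cone read

$$r_{k,i}r_{k+1,i}\le0\ \text{ for all }i,\qquad \sum_{i\in\mathcal N_k}u_{k,i}r_{k+1,i}=0.$$

The first condition excludes $s_k=0$, so $\mathcal N_k\neq\emptyset$. All terms of the sum are nonpositive, so $r_{k+1,i}=0$ on $\mathcal N_k$. Thus $z_{k+1}\in V_{k+1}$, while $s_k\in V_k\cap V_{k+1}^\perp$. This proves (a) by induction, and also $L\le n$.

Since $e_0\notin\mathcal E$, the number $r_{k,i}=(P_ka_i)^Te_0$ vanishes only if $P_ka_i=0$. This proves (b).

For (c), fix $k\ge1$ and numbers $c_0,\dots,c_k\ge0$. Let $E$ and $O$ be the sums of $c_lz_l$ over even and odd $l\le k$, respectively. By (b), $(a_i^TE)(a_i^TO)\le0$ for all $i$. If $E\ne0$, choose $s\in\mathcal S_0(E)$ with $\|E-s\|\le\rho\|E\|$. Then $s^TO\le0$, and therefore

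$$E^TO\le\rho\|E\|\|O\|\le\tfrac\rho2\big(\|E\|^2+\|O\|^2\big).$$

This also holds for $E=0$. Writing $1/\rho=\cosh2\theta$ with $\theta>0$, we can restate it as

$$\|\sinh\theta\,(E+O)\|^2\le\|\cosh\theta\,(E-O)\|^2. \tag{2.6}$$

Choose $c_0=1$, $c_l=2\cosh2l\theta$ for $0<l<k$, and $c_k=\cosh2k\theta$. Substituting $z_l=s_l+\dots+s_{k-1}+z_k$ and summing gives

$$\begin{aligned}
\sinh\theta\,(E+O)&=\sum_{l<k}\sinh\big((2l+1)\theta\big)s_l+\cosh\theta\sinh(2k\theta)\,z_k,\\
\cosh\theta\,(E-O)&=\sum_{l<k}(-1)^l\cosh\big((2l+1)\theta\big)s_l+(-1)^k\sinh\theta\sinh(2k\theta)\,z_k.
\end{aligned}$$

The vectors $s_0,\dots,s_{k-1},z_k$ are mutually orthogonal by (a). Hence (2.6) becomes

$$\sinh^2(2k\theta)\|z_k\|^2\le\sum_{l<k}\|s_l\|^2=\|e_0\|^2-\|z_k\|^2.$$

Since $\cosh2k\theta=T_k(1/\rho)$, this is (c). □

The reference steps use rows whose residual is zero, which (1.2) cannot do. We overcome this by letting each step leave small residuals with the signs that the next step needs.

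**Theorem 2.2.** *Let $\delta=1$, $e_0\notin\mathcal E$ and $\eta>0$, and let $\rho\in(0,1)$ satisfy $\rho^2\ge1-\gamma_0$. There is $\zeta_0=\zeta_0(A,e_0,\eta)>0$ such that, for every $\zeta\in[0,\zeta_0]$, some positive weights in (1.2) give*

$$\|e_k\|\le\frac{\|e_0\|}{T_k(1/\rho)}+\eta\quad(k\ge0),\qquad\text{and}\qquad\|e_n\|\le\eta. \tag{2.7}$$

*Here $n=\operatorname{rank}(A)$, and an iterate that solves (1.1) is left unchanged.*

*Proof.* We first take $\zeta=0$ and allow zero weights. A step along $s$ maps $e$ to $\Pi(e,s)=e-(s^Te)s/\|s\|^2$. Let $\mathcal O_L=\{e:\|e\|<\eta\}$. For $k<L$, let $\mathcal O_k$ consist of the $e\neq0$ such that

$$\|e-z_k\|<\eta\quad\text{and}\quad\Pi(e,s)\in\mathcal O_{k+1}\ \text{ for some nonzero }s\in\mathcal S_0(e).$$

These sets are open, because a step with fixed weights is continuous in $e$ wherever its direction is nonzero. We will show that $e_0\in\mathcal O_0$.

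Expand $s_k=\sum_{i\in\mathcal B_{k+1}}u_{k,i}a_i$. The coefficients on $\mathcal N_k$ are those of line 4. We prove the following statement by backward induction on $k<L$.

$(\ast_k)$ *There are signs $\chi_{k,i}\in\{\pm1\}$, $i\in\mathcal B_k$, with $\chi_{k,i}u_{k,i}\ge0$, such that every $e$ sufficiently close to $z_k$ with $\chi_{k,i}\,a_i^Te>0$ for all $i\in\mathcal B_k$ belongs to $\mathcal O_k$.*

To prove $(\ast_k)$, it suffices to find a nonzero $s=\sum_i\tilde u_ia_i$ with three properties:

1. $\tilde u_iu_{k,i}>0$ whenever $i\in\mathcal B_k$ and $u_{k,i}\ne0$;
2. $\tilde u_ir_{k,i}>0$ whenever $i\notin\mathcal B_k$ and $\tilde u_i\ne0$;
3. $\Pi(z_k,s)\in\mathcal O_{k+1}$.

Indeed, let $\chi_{k,i}$ be the sign of $\tilde u_i$, chosen arbitrarily if $\tilde u_i=0$. For $e$ as in $(\ast_k)$ we then have $s\in\mathcal S_0(e)$, and $\Pi(e,s)\in\mathcal O_{k+1}$ by continuity.

For $k=L-1$, take $s=s_k=z_k$. Now let $k<L-1$ and assume $(\ast_{k+1})$. By Lemma 2.3(a),

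$$0=s_k^Ts_{k+1}=\sum_{i\in\mathcal B_{k+2}}u_{k+1,i}(r_{k,i}-r_{k+1,i}).$$

The terms with $i\in\mathcal B_k$ vanish, and those with $i\in\mathcal N_{k+1}$ are negative. So some $i_0\in\mathcal N_k$ has $u_{k+1,i_0}r_{k,i_0}>0$, and hence $\chi_{k+1,i_0}u_{k,i_0}>0$.

Because the rows in $\mathcal B_{k+1}$ are independent, we can choose $f\in V_{k+1}^\perp$ with

$$\chi_{k+1,i}\,a_i^Tf>0\quad(i\in\mathcal B_{k+1}),\qquad s_k^Tf>0.$$

The last inequality is achieved by making $|a_{i_0}^Tf|$ large.

Pick $j\in\mathcal N_{k+1}$ and set $g=r_{k,j}P_{k+1}a_j\in V_{k+1}$. By Lemma 2.3(b), $g^Tz_{k+1}=r_{k,j}r_{k+1,j}<0$. Multiply $f$ by a positive number so that $s_k^Tf+g^Tz_{k+1}=0$, and put

$$s=s_k+t(g-f),\qquad t>0.$$

The coefficients of $s$ are $u_{k,i}+O(t)$ on $\mathcal B_{k+1}$, $t\,r_{k,j}$ at $j$, and zero elsewhere. Properties 1 and 2 therefore hold for small $t$. Moreover,

$$s^T(z_k-s)=t\,(s_k^Tf+g^Tz_{k+1})-t^2\|f-g\|^2=O(t^2),$$

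so that

$$\Pi(z_k,s)=z_{k+1}+t(f-g)+O(t^2).$$

The residual of this vector in row $i\in\mathcal B_{k+1}$ is $t\,a_i^Tf+O(t^2)$, which has sign $\chi_{k+1,i}$ for small $t$. Property 3 now follows from $(\ast_{k+1})$, and the induction is complete.

Since $\mathcal B_0=\emptyset$, the statement $(\ast_0)$ gives $e_0\in\mathcal O_0$. Thus some nonnegative weights give $\|e_k-z_k\|<\eta$ for all $k\le L$. By continuity, the weights can be made positive.

Let $\zeta_0$ be the smallest nonzero value of $(a_i^Te_k)^2/\|Ae_k\|_\infty^2$ over all $i$ and $k<L$. A threshold $\zeta\le\zeta_0$ discards only rows with zero residual, so it leaves these $L$ steps unchanged. Later steps do not increase the error, by (2.1). Lemma 2.3(c) and $L\le n$ now give (2.7). □

If $\kappa_*>1$, we may take $\rho=(\kappa_*-1)/(\kappa_*+1)$, because $\gamma_0\ge\gamma_*$. Then (2.7) yields

$$\|e_k\|\le2\Big(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Big)^k\|e_0\|+\eta.$$

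Apart from $\eta$, this is the classical conjugate gradient bound [15] for the optimally scaled system. With redundant equations (2.7) can be stronger, since $\gamma_0/\gamma_*$ can be of order $(d+1)^2$.

A comment on cost is in order. Line 3 of Algorithm 1 is a nonnegative least-squares problem and may be as expensive as solving (1.1). Theorem 2.2 shows what the iteration (1.2) can attain, but it does not supply a cheap rule for the weights.

## 3. Examples

All examples in this section are analytic.

### 3.1. Example 1. Overdetermined systems with the largest one-step gain

We prove Theorem 2.1(ii). Let $N\ge2$ and $l\ge1$ be integers, let $\tau=\max\{\sqrt\zeta,1/N\}$, and let $0<\varepsilon\le\tau$. Put $f_j=(\cos(j\pi/N),\sin(j\pi/N))$ for $1\le j\le N$.

Take a maximal $1$-separated subset of the unit sphere of $\mathbb R^l$ and add its negatives. The resulting set $\mathcal Y$ has at most $2\cdot3^l$ elements, by comparison of volumes. For every $x\in\mathbb R^l$, some $y\in\mathcal Y$ satisfies $y^Tx\ge\|x\|/2$. Let $A$ have the rows

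$$\frac{(f_j,\ \varepsilon y)}{\sqrt{1+\varepsilon^2}},\qquad 1\le j\le N,\quad y\in\mathcal Y.$$

Its rank is $l+2$, and $m\le2N3^l$.

For any $w$, the trace of the last $l\times l$ block of $H_w$ is $\varepsilon^2$ times that of the first $2\times2$ block. Hence $\kappa_*\ge l/(2\varepsilon^2)$ and $\gamma_*\le8\varepsilon^2/l$.

Let $e=(e',e'')\in\mathbb R^2\times\mathbb R^l$ be a unit vector, and put $R=\|e'\|+\varepsilon\|e''\|$. The largest modulus of the unnormalized residuals $f_j^Te'+\varepsilon y^Te''$ lies in $[R/2,R]$. There are two cases.

If $\tau R\ge\varepsilon/16$, the row with the largest residual alone gives

$$\mu_\zeta(e)\ge\frac{R^2}8\ge\frac{\varepsilon^2}{2^{11}\tau^2}.$$

If $\tau R<\varepsilon/16$, then $\|e'\|<1/16$ and $\|e''\|\ge1/2$. Choose $y\in\mathcal Y$ with $y^Te''\ge1/4$, and choose $j$ with

$$|f_j^Te'|\le\frac{\pi}{2N}\|e'\|\le2\tau R<\frac\varepsilon8.$$

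The rows indexed by $(j,y)$ and $(j,-y)$ have unnormalized residuals above $\varepsilon/8$ and below $-\varepsilon/8$, respectively. Both are selected, because $\sqrt\zeta R<\varepsilon/16$. Weights inversely proportional to the moduli of these two residuals give the direction $(0,y)$. Thus $\mu_\zeta(e)\ge1/16\ge\varepsilon^2/(2^{11}\tau^2)$.

Combining the two cases, we obtain

$$\frac{\gamma_\zeta}{\gamma_*}\ge\frac{l}{2^{14}\tau^2}. \tag{3.1}$$

It remains to choose the parameters. Write $D=d+1$ and note that $\Phi\le D^2$.

- If $D<12$, use instead $D$ equal rows in $\mathbb R^1$. Then $\gamma_\zeta/\gamma_*=1\ge\Phi/144$.
- If $D\ge12$ and $\sqrt\zeta D\le18$, take $l=1$ and $N=\lfloor D/6\rfloor$. Then $\tau\le18/D$, so $l/\tau^2\ge\Phi/324$.
- If $\sqrt\zeta D>18$, take $N=\lceil2/\sqrt\zeta\rceil$ and $l=\lfloor\log_3(\sqrt\zeta D/6)\rfloor$. Then $\tau^2=\zeta$ and $\log(1+\zeta D^2)\le\log(325\cdot9^l)\le9l$, so $l/\tau^2\ge\Phi/9$.

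In each case $m\le D$, so the redundancy is at most $d$. Repeating a row raises it to exactly $d$ without changing $\gamma_\zeta$ or $\gamma_*$. This proves Theorem 2.1(ii). □

### 3.2. Example 2. Square systems that need $n$ steps

**Theorem 3.1.** *For every $n\ge2$ and $\eta\in(0,1)$, there are a nonsingular $n\times n$ matrix and a nonempty open set of initial errors for which $\|e_{n-1}\|\ge(1-\eta)\|e_0\|$, for all weights, all $\zeta\in[0,1]$ and all $\delta\in(0,1]$.*

*Proof.* Put $t_j=j/n$, and let $a_j$ be the normalization of $(1,\varepsilon t_j,\dots,(\varepsilon t_j)^{n-1})$, where $0<\varepsilon<1$. Denote the coordinates of $e$ by $e^{(0)},\dots,e^{(n-1)}$. For small $\lambda>0$, the conditions

$$\min_l|e_0^{(l)}|>\lambda\|e_0\|,\qquad |e_0^{(n-1)}|>(1-\eta/2)\|e_0\|$$

define a nonempty open set. Normalize $\|e_0\|=1$. We show that, if $\varepsilon$ is small in terms of $n$ and $\lambda$, then

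$$|e_k^{(l)}-e_0^{(l)}|\le2k(4n)^n\varepsilon\qquad(0\le k\le l\le n-1). \tag{3.2}$$

This is trivial for $k=0$. Assume it for some $k\le n-2$. The residuals of $e_k$ are positive multiples of the values $R(t_j)$ of the polynomial $R(t)=\sum_le_k^{(l)}\varepsilon^lt^l$. Since $|e_k^{(k)}|\ge\lambda/2$ and $\|e_k\|\le1$, its $k$th derivative

$$R^{(k)}(t)=\varepsilon^k\big(k!\,e_k^{(k)}+O(\varepsilon)\big)$$

has no zero in $[0,1]$. By Rolle's theorem, $R$ has at most $k$ zeros there.

An available direction has coordinates $s^{(l)}=\varepsilon^l\sum_ju_jt_j^l$, where $u_jR(t_j)>0$ whenever $u_j\neq0$. The nonzero $u_j$ therefore change sign at most $k$ times. For each sign change, place a root at a midpoint of consecutive nodes that separates the two entries. This gives a polynomial $Q$ of degree at most $k$, with leading coefficient $\pm1$, such that $u_jQ(t_j)\ge(2n)^{-n}|u_j|$ for all $j$.

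The moduli of the coefficients of $Q$ sum to at most $2^n$. Hence $|\sum_ju_jt_j^l|\ge(4n)^{-n}\|u\|_1$ for some $l\le k$. It follows that

$$\|s\|\ge(4n)^{-n}\varepsilon^k\|u\|_1,\qquad\text{whereas}\qquad|s^{(l)}|\le\varepsilon^{k+1}\|u\|_1\quad(l>k).$$

The step has length at most $2$, so it changes each coordinate $l>k$ by at most $2(4n)^n\varepsilon$. This proves (3.2). Finally, take $k=l=n-1$ and require $2n(4n)^n\varepsilon\le\eta/2$. □

### 3.3. Example 3. Systems of two equations

Let $a_1^Ta_2=\rho\in(0,1)$ and $\delta=1$, and let $e_0$ not be parallel to $a_1$. Suppose that its residuals satisfy $r_2=0$ or $r_2^2<\zeta r_1^2$.

The first step projects onto the first equation. From then on exactly one residual is nonzero at each step, so the weights have no effect. The method performs alternating projections, and $\|e_{k+1}\|=\rho\|e_k\|\neq0$ for $k\ge1$.

Thus Theorem 2.2 needs an exceptional set even when $\zeta=0$. Its threshold $\zeta_0$ also cannot be chosen uniformly in $e_0$ and $\eta$.

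## 4. Conclusions

We have studied what the free weights of the GABK method can achieve. Their largest gain over the best fixed weights, measured by the guaranteed one-step decrease, is of order $\zeta^{-1}\log(1+\zeta(d+1)^2)$. This is logarithmic in the redundancy at a fixed threshold and quadratic as the threshold tends to zero.

For $\delta=1$, almost every initial vector and a sufficiently small threshold, planned weights attain a Chebyshev bound up to any tolerance and reach that tolerance within $\operatorname{rank}(A)$ steps. This number of steps is optimal in general. We have not determined whether the Chebyshev bound is optimal for planned weights, or whether a cheap rule can attain it.

## References

1. S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett. A*, **35** (1937), 355–357.
2. I. Necoara, Faster randomized block Kaczmarz algorithms, *SIAM J. Matrix Anal. Appl.*, **40** (2019), 1425–1452.
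3. Y. Niu, B. Zheng, A greedy block Kaczmarz algorithm for solving large-scale linear systems, *Appl. Math. Lett.*, **104** (2020), 106294.
4. L. Wen, F. Yin, Y. Liao, G. Huang, A greedy average block Kaczmarz method for the large scaled consistent system of linear equations, *AIMS Mathematics*, **7** (2022), 6792–6806.
5. J. Chen, Z. Huang, On a fast deterministic block Kaczmarz method for solving large-scale linear systems, *Numer. Algor.*, **89** (2022), 1007–1029.
6. A. Xiao, J. Yin, N. Zheng, On fast greedy block Kaczmarz methods for solving large consistent linear systems, arXiv:2210.05128.
7. A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian, Fast and near-optimal diagonal preconditioning, arXiv:2008.01722.
8. Z. Qu, W. Gao, O. Hinder, Y. Ye, Z. Zhou, Optimal diagonal preconditioning, arXiv:2209.00809.
9. H. Sharma, Sharp convergence rates and optimal weights for Cimmino's reflection algorithm, arXiv:2605.24692.
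10. K. Kiwiel, Block-iterative surrogate projection methods for convex feasibility problems, *Linear Algebra Appl.*, **215** (1995), 225–259.
11. C. McCarthy, G. Strang, Optimal conditioning of matrices, *SIAM J. Numer. Anal.*, **10** (1973), 370–388.
12. A. Tselishchev, Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps, arXiv:2508.02802.
13. A. Nemirovski, C. Roos, T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program.*, **86** (1999), 463–473.
14. Z. Luo, N. Sidiropoulos, P. Tseng, S. Zhang, Approximation bounds for quadratic optimization with homogeneous quadratic constraints, *SIAM J. Optim.*, **18** (2007), 1–28.
15. Y. Saad, *Iterative methods for sparse linear systems*, 2nd ed., Philadelphia: SIAM, 2003.
16. A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. Mahoney, Sampling algorithms and coresets for $\ell_p$ regression, *SIAM J. Comput.*, **38** (2009), 2060–2078.
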